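\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\mR{{\mathbb R}}
\def\mB{{\mathbb B}}
\def\mP{{\mathbb P}}
\def\cU{{\mathcal U}}
\def\cJ{{\mathcal J}}
\def\q{{\bf q}}
\def\k{{\bf k}}
\def\sv{{\mathsf v}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{The ultrametric OGP hierarchy of the \emph{symmetric} binary perceptron\\ is strict at every level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

In \cite{Sto26a}, Stojnic attaches to the Gaussian symmetric binary perceptron (SBP) with margin $\kappa$ a sequence of densities $\alpha_{ult_s}(\kappa)$, at which an $s$-level ultrametric overlap gap property ($ult_s$-OGP) first appears. He bounds them from above and conjectures that their limit is the algorithmic threshold.

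We prove a lower bound on the thresholds themselves. For every $\kappa>0$ and every $s\geq1$,
\[
\alpha_{ult_s}(\kappa)>\alpha_{ult_{s+1}}(\kappa).
\]
More precisely, there is a density above $\alpha_{ult_{s+1}}(\kappa)$ at which every $s$-level pattern, with any fixed number of replicas and any fixed positive overlap tolerance, is realized by solutions. This holds with probability tending to one along a subsequence of dimensions. Hence no improvement of the analysis at a fixed level can reach the limiting threshold. The proof needs no formula for the thresholds. An additional level forces some solutions to have few nearly tight constraints, and a Gaussian volume comparison turns this into spare margin. The gap that we obtain is very small, and we prove no statement about algorithms.

\vspace*{0.15in}\noindent{\bf Index Terms: Symmetric binary perceptrons; ultrametric OGP; lower bounds; statistical-computational gaps}.

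\section{Introduction}

The SBP asks for a sign vector that is nearly orthogonal to $\alpha n$ Gaussian vectors in $\mR^n$. Its satisfiability threshold $\alpha_c(\kappa)$ is given by the first moment \cite{APZ,PX,ALS}. Known efficient algorithms stop well below $\alpha_c(\kappa)$. A leading explanation is the overlap gap property \cite{Gam}: at high density, certain patterns of overlaps are not realized by any tuple of solutions.

Stojnic \cite{Sto26a} orders ultrametric patterns by their number $s$ of levels. At $\kappa=1$, where $\alpha_c\approx1.8159$, his union bounds evaluate to about $1.6578$, $1.6219$ and $1.6131$ for $s=1,2,3$. These numbers are only upper bounds, and their decrease does not show that the true thresholds decrease. A sharper analysis of the first level, or of the tenth, might conceivably give $\lim_s\alpha_{ult_s}(\kappa)$ already. We show that this never happens.

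\subsection{Relevant prior work}

\subsubsection{OGPs of the SBP}

Equidistant tuples ($s=1$) were studied in \cite{Bald20,GKPX}. Gamarnik, K{\i}z{\i}lda\u{g}, Perkins and Xu \cite{GKPX} use an ensemble version to rule out stable algorithms, and conjecture that the limit of many equidistant replicas marks the algorithmic threshold. Stojnic \cite{Sto26a} conjectures instead that this threshold is $\lim_s\alpha_{ult_s}(\kappa)$. He links the levels to the estimates $\alpha_c^{(r)}(\kappa)$ of parametric random duality theory (RDT) \cite{Sto26b}. Malatesta and Perrupato \cite{MP} compute the threshold for $s=1$ by the replica method. They predict that it can lie below the union bound, and that it stops decreasing at a finite number of replicas.

\subsubsection{Branching OGP and the need for depth}

Trees of growing depth determine the threshold of Lipschitz algorithms in spin glasses \cite{HS21,HS23}. Huang, Sellke and Sun \cite{HSS} extend this to perceptrons, where the threshold is the value of a stochastic control problem. The closest precedent for our result is \cite[Section 7]{HS21}. For a class of spherical spin glasses, it shows that the interpolation bound cannot reach the algorithmic threshold unless the tree contains deep binary subtrees. That result covers more tree shapes than ours, but it concerns a method of bounding. Ours concerns the existence of solutions, and it separates each level from the next.

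\subsection{Our contributions}

\begin{itemize}
\item We prove that $\alpha_{ult_s}(\kappa)$ is strictly decreasing in $s$, for every $\kappa>0$ (Theorem \ref{thm:main}). The branching numbers are unrestricted at each level, and overlaps are prescribed up to an arbitrarily small fixed tolerance.
\item Every valid upper bound on $\alpha_{ult_s}(\kappa)$, in particular every level $s$ bound of \cite{Sto26a}, therefore stays a fixed distance above $\alpha_{ult_{s+1}}(\kappa)$ (Corollary \ref{cor}).
\item The main tool is an existence argument that uses no second moment (Propositions \ref{prop:half} and \ref{prop:gain}). It converts a tree of solutions with one spare level into a tree with a better margin and fewer variables.
\end{itemize}

Several ingredients come from elsewhere. Using many orthogonal replicas to make an estimate uniform over their center is Subag's idea \cite{Sub}, also used in \cite{HS23,HSS}. The link between nearly tight constraints and isolation of solutions underlies \cite{PX,ALS,GL}. Repairing approximate perceptron solutions by rounding appears in \cite{DS}, and our rounding rests on \cite{LM}. Lemma \ref{lem:matrix}(b) is an estimate of Kashin's type \cite{Kas}. Lemma \ref{lem:match} is a potential function argument in the spirit of correlation rounding \cite{RT}.

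\section{SBP and $ult$-OGP -- basics}

\subsection{Thresholds}

Let $G\in\mR^{m\times n}$ have independent standard normal entries, with $m=\lfloor\alpha n\rfloor$. Let $\mB=\{\pm n^{-1/2}\}^n$, and let $\bar\mB$ be its convex hull. A vertex $x\in\mB$ is a \emph{solution at margin $\kappa$} if $\|Gx\|_\infty\leq\kappa$. On $\mR^n$ we use the Euclidean inner product. On $\mR^m$ we normalize:
\[
[u]=\frac1m\sum_{a}u_a,\qquad \la u,u'\ra=[uu'],\qquad \|u\|_p=[|u|^p]^{1/p},\qquad \|u\|=\|u\|_2 .
\]
Products and scalar functions of such vectors act entrywise.

An \emph{$s$-level pattern} is a sequence $\q=(q_1,\dots,q_s)$ with $1=q_0>q_1>\dots>q_s>q_{s+1}=0$. A \emph{$(K,\zeta)$-copy} of $\q$ at margin $\kappa$ is a family of solutions indexed by the leaves of the $K$-ary tree of height $s$. Two leaves whose last common ancestor has height $i$ must have overlap within $\zeta$ of $q_i$. We call $\q$ \emph{forbidden} at $(\alpha,\kappa)$ if, for some $K$ and $\zeta>0$, the probability that such a copy exists tends to zero. Set
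\begin{equation}
\alpha_{ult_s}(\kappa)=\inf\{\alpha:\ \mbox{some $s$-level pattern is forbidden at }(\alpha,\kappa)\}.
\end{equation}
This is the threshold of \cite{Sto26a}, with an overlap tolerance as in \cite{GKPX,MP}. Without a tolerance, irrational overlaps would be forbidden at every density. The trees of \cite{Sto26a}, whose branching numbers may depend on the level, embed in $K$-ary trees. Shorter patterns embed in longer ones, so $\alpha_{ult_{s+1}}\leq\alpha_{ult_s}\leq\alpha_c<\infty$.

\subsection{Correction and rounding}

\begin{lemma}\label{lem:matrix}
Let $\alpha\leq\bar\alpha$. There is $C_0=C_0(\bar\alpha)$ such that the following hold with probability tending to one.
\begin{itemize}
\item[(a)] The spectral norm of $G$ is at most $C_0\sqrt n$. For each $1\leq l\leq n$, every submatrix with at most $l$ rows and at most $l$ columns has spectral norm at most $C_0\sqrt{l\log(2n/l)}$.
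\item[(b)] For every $\xi\in\mR^m$ there is $c\in\mR^n$ with $\sqrt n\|c\|_\infty\leq C_0\|\xi\|$ and $\|Gc-\xi\|_\infty\leq C_0\|\xi\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Gaussian concentration of the spectral norm and a union bound. For (b), it suffices that $G\bar\mB+[-1,1]^m$ contain a Euclidean ball of radius $c_0\sqrt n$ about the origin. By duality, we need
\[
n^{-1/2}\sum_j|(G^Ty)_j|+\sum_a|y_a|\geq c_0\sqrt n\qquad\mbox{whenever }\sum_ay_a^2=1 .
\]
For a fixed $y$, the sum $\sum_j|(G^Ty)_j|$ exceeds $0.7n$ outside an exponentially unlikely event. By (a) and a net argument, for a small constant $\tau>0$ it exceeds $n/2$ for all $\tau n$-sparse unit $y$. If $\sum_a|y_a|\leq c_0\sqrt n$, then $y$ is within Euclidean distance $c_0/\sqrt\tau$ of a $\tau n$-sparse vector. For small $c_0$, part (a) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:round}
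There is $C_1=C_1(\bar\alpha)$ with the following property. Fix $\delta\in(0,1]$ and put $\omega(\delta)=C_1\min(\delta,\alpha)^{1/4}$. Suppose that $n$ is large and that Lemma \ref{lem:matrix}(a) holds. Given $w\in\bar\mB$ with $\|w\|^2\geq1-\delta$, and at most $\sqrt n$ test points $w'\in\bar\mB$, there is $x\in\mB$ with
\[
\|G(x-w)\|_\infty\leq\omega(\delta),\qquad |\la x-w,w'\ra|\leq C_1/\sqrt n\quad\mbox{for every test point }w' .
\]
\end{lemma}

\begin{proof}
Lovett and Meka \cite{LM} prove the following, after an evident limiting argument. Suppose that $z\in[-1,1]^l$, $b_j\in\mR^l$, $c_j\geq0$ and $\sum_je^{-c_j^2/16}\leq l/16$. Then some $z'\in[-1,1]^l$ has at least $l/2$ coordinates in $\{\pm1\}$ and satisfies $|\la z'-z,b_j\ra|\leq c_j\|b_j\|$ for all $j$.

Apply this repeatedly to the rows of $G$ and the vectors $\sqrt n w'$, restricted to the fractional coordinates. Take $c_j$ of order $\sqrt{\log(2n/l)}$, and bound the row norms by Lemma \ref{lem:matrix}(a). We find that any $l$ coordinates of a point of $[-1,1]^n$ can be rounded to $\pm1$, changing each of these linear forms by $O(\sqrt l\log(2n/l))$.

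Put $h=1/\lceil\delta^{-1/3}\rceil$. First round $\sqrt nw$ to the grid $h\mathbb Z^n$, including its sign vector among the forms. This changes $Gw$ by $O(h)$ in each entry. Initially $\sum_j(1-\sqrt n|w_j|)\leq\delta n$, and this sum changes by $O(\sqrt n)$. Hence $O(\delta^{2/3}n)$ coordinates remain fractional. Rounding them costs $O(\delta^{1/3}\log(2/\delta))=O(\delta^{1/4})$.

Alternatively, if $\alpha\leq1/2$, move $w$ inside $\bar\mB$ with all forms fixed until at most $m+\sqrt n$ coordinates are fractional. Rounding those costs $O(\alpha^{1/4})$.
\end{proof}

\subsection{Passing to the limit}\label{sec:limit}

It is convenient to send $n$ to infinity first. Call a deterministic sequence of matrices $G^{(j)}$, of sizes $n_j\to\infty$, \emph{typical} if each property in a countable list of high-probability properties holds for all large $j$. The list consists of
\begin{itemize}
\item Lemma \ref{lem:matrix}, for $G$ and for finitely many matrices obtained from it by deleting blocks of columns;
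\item Lemma \ref{lem:layer} below;
\item property (T) in the proof of Proposition \ref{prop:half}.
\end{itemize}
If a pattern is not forbidden, there is a typical sequence whose $j$-th member has a $(j,1/j)$-copy of it. Any further high-probability property may be added to the list.

Fix a free ultrafilter on the indices $j$, take all limits along it, and suppress $j$. ``Eventually'' means for a set of $j$ in the ultrafilter. Bounded sequences in $\mR^n$, modulo null sequences, form a Hilbert space. The same holds for $\mR^m$, and $G$ is a bounded operator between the two spaces. From now on a vertex, a set of vertices or a set of rows means a sequence of such objects. We use two elementary facts.

\begin{itemize}
\item[(L1)] If finitely many conditions from a countable list can always be met up to an arbitrarily small error, then all of them can be met exactly in the limit. This is the diagonal argument.
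\item[(L2)] A bound on $\sqrt n\|w\|_\infty$ or on $\|Gw\|_\infty$, for a limit vector, means that some representative of $w$ or of $Gw$ satisfies it. Such bounds define closed convex sets, so they pass to weak limits. By Lemma \ref{lem:matrix}(b), one representative of $w$ satisfies both bounds up to $o(1)$.
\end{itemize}

We say that $G$ \emph{contains} $\q$ at margin $\kappa$ if it eventually has a $(K,\zeta)$-copy, for all $K$ and $\zeta$. By (L1), there is then a tree of solutions $(x_\sv)$ with countably infinite branching and exact limiting overlaps. Put $\mu_\sv=x_\sv$ at the leaves. At any other node, let $\mu_\sv$ be the limit of the averages of its children's vectors. The increments $d_\sv=\mu_\sv-\mu_{{\rm parent}(\sv)}$, with $d_{\rm root}=\mu_{\rm root}$, are orthogonal. At height $i$ they have $\|d_\sv\|^2=q_i-q_{i+1}$.

Countably many points $w_\sv\in\bar\mB$ can be rounded by Lemma \ref{lem:round}, one at a time, so that the errors $x_\sv-w_\sv$ are orthogonal to each other and to all the $w_\sv$. Doing this for infinitely many repetitions of each $\sqrt\lambda\,x_\sv$, where $0<\lambda<1$, gives the \emph{splitting rule}
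\begin{equation}\label{eq:split}
G\mbox{ contains }\q\mbox{ at margin }\kappa\quad\Longrightarrow\quad G\mbox{ contains }(\lambda,\lambda\q)\mbox{ at margin }\kappa+\omega(1-\lambda).
\end{equation}
Start by rounding $w=0$, and then split $s$ times. Every $s$-level pattern then occurs at margin $(s+1)C_1\alpha^{1/4}$. In particular, $\alpha_{ult_s}(\kappa)>0$.

\section{Separating consecutive levels}

\subsection{Warm-up -- a single solution}

This paragraph is a sketch and is not used later. Suppose that a solution $x$ has very few entries of $Gx$ near $\pm\kappa$. Choose a map $T$ of $[-\kappa,\kappa]$ that moves the endpoints inward by $h$ and moves no point by more than $h$. We can let $T$ stretch the bulk and compress only the two almost empty boundary layers. Then $G\mapsto G'=G+(T(Gx)-Gx)x^T$ expands Gaussian measure exponentially. The total measure is one, so a typical $G'$ arises from exponentially many pairs $(\tilde G,\tilde x)$. Each of them satisfies
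\[
G\tilde x=T(\tilde G\tilde x)-\la x,\tilde x\ra\,(T(Gx)-Gx).
\]
Thus $\tilde x$ solves the \emph{original} instance at margin $\kappa-h(1-|\la x,\tilde x\ra|)$, and some $\tilde x$ is far from $\pm x$.

The overlaps of $\tilde x$ with the rest of a tree are uncontrolled. We therefore move many siblings at once. This loses the sup-norm estimate above, and a variational argument will replace it.

\subsection{An additional level empties the boundary layer}

\begin{lemma}\label{lem:layer}
Let $\alpha\leq\bar\alpha$, let $\delta$ be small, and let $0<\ell\leq\min(\kappa,\sqrt\delta/\log(1/\delta))$. Put $K=\lceil1/\delta\rceil$. For some $\zeta>0$, with probability tending to one, every $(K,\zeta)$-copy of the one-level pattern $(1-\delta)$ at margin $\kappa$ has a member $x$ with
\[
\#\{a:\ |(Gx)_a|>\kappa-\ell\}\leq C(\bar\alpha)\,\delta\log(1/\delta)\,n .
\]
\end{lemma}

\begin{proof}
We insert a weight into the union bound of \cite{Sto26a}. Let $U(z)=1_{|z|\leq\kappa}+1_{\kappa-\ell<|z|\leq\kappa}$, let $Z$ be standard normal, and put $\tau=\ell/\sqrt\delta$. We claim that, for every real $y$,
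\[
\mP(y-\tau<Z\leq y)\leq\mP(Z>y)+\delta/2 .
\]
If $y\leq2\sqrt{\log(1/\delta)}$, this holds because the Gaussian hazard rate is at most $1+y_+$. For larger $y$, the left side is at most $\delta/2$. Applying the claim at both ends of $[-\kappa,\kappa]$ gives $\mathbb E\,U(b+\sqrt\delta Z)\leq1+\delta$ for every $b$.

Standard normals $z_1,\dots,z_K$ with pairwise correlation $1-\delta$ are independent given their common component. Hence $\mathbb E\prod_iU(z_i)\leq(1+\delta)^K<e^2$. By continuity, the bound $e^2$ persists for correlations within a small $\zeta\leq\delta$ of $1-\delta$.

At most $2^ne^{CKn\delta\log(1/\delta)}$ tuples of vertices have such overlaps. For a tuple of solutions, $\prod_{a,i}U((Gx_i)_a)$ equals $2$ raised to the total number of entries in the layer. By Markov's inequality, with high probability this number is $O(n+Kn\delta\log(1/\delta))$ for all such tuples. Divide by $K$.
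\end{proof}

\subsection{Volume comparison}

\begin{lemma}\label{lem:match}
For all $d,B,\tau>0$ there is $c>0$ with the following property. Let $F^l=(F^l_1,\dots,F^l_d)$ be a finite family of tuples in a Hilbert space, with $\sum_i\|F_i^l\|^2\leq B^2$. Then there is $l_0$ such that, for at least a fraction $c$ of the indices $l$, the matrix $(\la F^{l_0}_i,F^l_j\ra)_{i,j}$ is entrywise within $\tau$ of a symmetric positive semidefinite matrix.
\end{lemma}

\begin{proof}
Write $\bar F^A$ for the average over a subfamily $A$. For a small $\theta>0$, choose a nonempty $A$ maximizing $\|\bar F^A\|^2+\theta\log|A|$. It contains at least a fraction $e^{-B^2/\theta}$ of the family. If $A'\subset A$ has relative size $\beta$, then maximality gives
\[
\beta\|\bar F^{A'}-\bar F^A\|^2\leq\beta\|\bar F^{A'}\|^2+(1-\beta)\|\bar F^{A\setminus A'}\|^2-\|\bar F^A\|^2\leq\theta\log2 .
\]
So, for small $\theta$, any $d^2$ linear functionals of norm at most $B$ are simultaneously within $\tau/2$ of their averages on at least half of $A$.

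First choose $l_0\in A$ with $\la F_i^{l_0},\bar F^A_j\ra$ within $\tau/2$ of $\la\bar F_i^A,\bar F_j^A\ra$ for all $i,j$. For at least half of the $l\in A$, each $\la F_i^{l_0},F_j^l\ra$ is within $\tau/2$ of $\la F_i^{l_0},\bar F_j^A\ra$.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $\gamma$ be the law of $G$. For each $X$ in a finite set, let $E_X$ be a Borel set of matrices. Let $T_X$ be a homeomorphism with $\gamma(T_XA)\geq J\gamma(A)$ for all Borel $A\subseteq E_X$. Suppose that a Borel relation, called matching, is given on the pairs $(G,X)$ with $G\in E_X$. Suppose also that every finite family of pairs has a member that matches at least a fraction $c$ of the family.

For $\Lambda\geq1$ and $\tau>0$, the following holds outside a set of measure at most $\tau$. If $G\in E_X$ for at least $\Lambda$ indices $X$, then for one of them $(G,X)$ matches at least $c\tau J\Lambda$ pairs $(\tilde G,\tilde X)$ that satisfy $T_{\tilde X}\tilde G=T_XG$.
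\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set where the assertion fails, and suppose that $\gamma(\mathcal B)>\tau$. Then $\sum_X\gamma(T_X(\mathcal B\cap E_X))>\tau J\Lambda$. So some matrix equals $T_XG$ for more than $\tau J\Lambda$ pairs with $G\in\mathcal B\cap E_X$. One of these pairs matches a fraction $c$ of them, which contradicts its membership in $\mathcal B$.
\end{proof}

\subsection{Removing the violations below one node}

In this subsection and the next, $\alpha$ ranges over a fixed compact subinterval of $(0,\infty)$, and $s$, $\kappa$ and $t_0\in(0,1/10]$ are fixed. Constants $C$, and the meaning of ``$\eta$ is small'', depend only on these. The decimal exponents are not optimized.

Fix $t\in[t_0,1]$ and $\kappa'\in[\kappa/2,\kappa]$. Let $G$ be typical. Let $\mu\in\bar\mB$ satisfy $\|\mu\|^2=1-t$, and let $b=G\mu$ satisfy $\|b\|_\infty\leq\kappa'$. For a vertex $x$, put
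\[
\Delta(x)=(x-\mu)/\sqrt t,\qquad u(x)=G\Delta(x),\qquad\mbox{so that }Gx=b+\sqrt t\,u(x).
\]
The \emph{entropy} of a set $A$ of vertices is $H(A)=\lim n^{-1}\log|A|$.

A \emph{cloud} is an ultrafilter $\cU$ on the Boolean algebra of sets of vertices, along which $\Delta(x)\to0$ weakly. It represents an inexhaustible supply of mutually orthogonal children of $\mu$. Its entropy is $H(\cU)=\inf_{A\in\cU}H(A)\geq0$. We write $\cU F$ for the limit along $\cU$ of a bounded scalar statistic $F(x)$. Bounded vector statistics have weak limits along $\cU$. Note that $\cU\|\Delta\|^2=1$ and that $u\to0$ weakly.

Let $\psi(z)=e^z$ for $z\leq0$, and $\psi(z)=1+z+z^2/2$ for $z\geq0$. Define
\[
\phi_\eta(z)=\psi\Big(\frac{z-\kappa'}\eta\Big)+\psi\Big(\frac{-z-\kappa'}\eta\Big),\qquad Y=\eta\phi_\eta' .
\]
We have $\psi''\leq\psi'\leq\min(\psi,e^z)$, $\psi'^2\leq2\psi$ and $\psi(2z)\leq2\psi'(z)^2$. These give
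\begin{equation}\label{eq:phi}
|Y|\leq\phi_\eta,\qquad Y^2\leq2\phi_\eta,\qquad 0\leq\eta^2\phi_\eta''\leq\min(\phi_\eta,2),\qquad \phi_{\eta/2}\leq2Y^2+4e^{-2\kappa'/\eta}.
\end{equation}
The next proposition halves the scale $\eta$. The price is a small set $R$ of rows, on which the children are instead held very close to their parent.

\begin{proposition}\label{prop:half}
Let $\eta$ be small, let $e_0\leq1$, and let $R$ be a set of rows with $[1_R]\leq1/10$. Suppose that some cloud satisfies
\[
\cU[1_{R^c}\phi_\eta(Gx)]\leq\eta^{1.99},\qquad\cU[1_Ru^2]\leq e_0 .
\]
Then there are a set $R'\supseteq R$ with $[1_{R'}]\leq[1_R]+\eta$ and a cloud $\cU'$ such that
\[
\cU'[1_{R'^c}\phi_{\eta/2}(Gx)]\leq(\eta/2)^{1.99},\qquad\cU'[1_{R'}u^2]\leq e_0+2\eta^{80}.
\]
\end{proposition}

\begin{proof}
Put
\[
N=\eta^{1.99},\quad M=\eta^{-0.98},\quad H_0=\eta^{0.85},\quad r_0=\eta^{0.45},\quad\theta=\eta^{0.01},\quad I=\lceil83\log_2(1/\eta)\rceil .
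\]
Constants in $O_\eta(\cdot)$ may also depend on $\eta$, but not on the cloud or on the parameters $h$ and $K$ below.

\medskip\noindent\emph{Step 1: a variational problem.}
Give each row $a\notin R$ a mode.
\begin{itemize}
\item A \emph{wall} row is charged $\phi_\eta(b_a+\sqrt t\,u_a)$.
\item A \emph{spring} row of grade $l\in\{0,\dots,I\}$ is charged $\sigma_au_a^2+\theta(I+1-l)$, where $\sigma_a=2^l\eta^3$.
\end{itemize}
Rows in $R$ are not charged. Let $P(u)$ be the average charge, and put $\Psi=\cU P(u(x))$ and $H=H(\cU)$. Consider
\[
\mathcal F=\min(H/H_0,1)-\Psi/N
\]
over all assignments of modes and all clouds with $\cU[1_Ru^2]\leq e_0$. Fix a choice that is within $\varepsilon$ of the supremum, where $\varepsilon\leq\eta^{83}$ will be taken small in terms of $\eta$. The hypothesis shows that the supremum is at least $-1$. Hence $\Psi\leq3N$, and the spring rows have density at most $3N/\theta\leq\eta$.

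Let $W$ be the set of wall rows, and let $S$ be the set of spring rows of grade less than $I$. Let $\bar Y$ be the weak limit of $1_WY(Gx)$, and define
\[
y(u)=1_WY(b+\sqrt t\,u)-\bar Y,\qquad w(u)=1_S\sqrt\sigma\,u,\qquad\nu^2=\cU\|y\|^2,\qquad E=\cU\|w\|^2 .
\]
By \eqref{eq:phi}, $\|\bar Y\|_1\leq3N$, $\cU\|y\|_1\leq6N$ and $\nu^2\leq6N$. Raising every grade in $S$ by one changes $\Psi$ by $E-\theta[1_S]$. Therefore
\begin{equation}\label{eq:springs}
\theta[1_S]\leq E+\varepsilon N .
\end{equation}
Steps 2--5 prove that
\begin{equation}\label{eq:claim}
\nu^2\leq N/20\qquad\mbox{and}\qquad E\leq\eta^{83}.
\end{equation}
Suppose that this fails. Put $\beta=\eta^{0.02}/E$ if $E>\eta^{83}$, and $\beta=0$ otherwise. Then
\begin{equation}\label{eq:force}
M\nu^2/4+\eta\beta E/2\geq\eta^{1.02}/2,\qquad\beta[1_S]\leq2\theta,\qquad\beta\leq\eta^{-83}.
\end{equation}

\medskip\noindent\emph{Step 2: an expanding vector field.}
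Fix a smooth, compactly supported $f$ with $f'(z)-zf(z)=1$ for $|z|\leq(2\kappa+1)/\sqrt{t_0}$. Let $\bar f$ be the weak limit of $1_Wf(u)$, and put
\[
g(u)=1_Wf(u)-\bar f,\qquad V(u)=g(u)-My(u)-\beta1_Su .
\]
The field $V$ acts entrywise and vanishes on $R$. Its derivative $V'$ is $O_\eta(1)$ and $O_\eta(1)$-Lipschitz.

On a wall row with $|u_a|>(2\kappa+1)/\sqrt{t_0}$ the charge is at least $1$. So $\cU[1_W(f'-uf)]\geq[1_W]-CN$. Since $u\to0$ weakly, $\cU[u\bar f]=0$. Since also each entry of $y$ is nondecreasing in $u$, we have $\cU[uy]=\cU[u(y(u)-y(0))]\geq0$. Using \eqref{eq:phi} and \eqref{eq:force}, we obtain
\begin{equation}\label{eq:gain}
\cU[V'(u)-uV(u)]\geq[1_W]-CN-3MN/\eta-2\theta\geq3/4 .
\end{equation}

\medskip\noindent\emph{Step 3: many new tuples.}
Let $h>0$ be small in terms of $\eta$, and then let $K$ be large. Consider an arbitrary matrix $G'$ and a tuple of vertices $X=(x_1,\dots,x_K)$. Write $\Delta_i=\Delta(x_i)$ and $u_i=G'\Delta_i$, and let $y_i,g_i,w_i,V_i$ be the values of $y,g,w,V$ at $u_i$. We say that $G'\in E_X$ if the following hold up to additive errors $K^{-2}$.
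\begin{itemize}
\item[(A1)] The Gram matrices of $(\Delta_i)$, $(y_i)$ and $(w_i)$ are, entrywise, $1$, $\nu^2$ and $E$ times the identity. Moreover $\la\bar Y,y_i\ra=\la\bar Y,g_i\ra=0$ and $\la y_i,g_i\ra=\cU\la y,g\ra$.
\item[(A2)] $P(u_i)=\Psi$, \ $[1_Ru_i^2]\leq e_0$, \ $\|y_i\|_1\leq6N$ \ and \ $[V'(u_i)-u_iV_i]\geq3/4$.
\item[(A3)] $\|\sum_i\lambda_ig_i\|_8\leq C$ for every Euclidean unit vector $\lambda\in\mR^K$.
\end{itemize}

Our matrix $G$ lies in $E_X$ for at least $e^{Kn(H-o(1))}$ tuples, even if the errors are reduced to $K^{-3}$. To see this, choose the $x_i$ successively. The vectors $\Delta,y,g,w$ tend weakly to zero. So, whatever the earlier choices, the requirements (A1) and (A2) on $x_i$ hold on a set in $\cU$. We may also require $g_i$ to be almost orthogonal to every product of distinct earlier $g_j$, including the empty product. Put $c_0=2\sup|f|$, so that $|g_i|\leq c_0$. By convexity,
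\[
\Big[\exp\Big(\sum_i\lambda_ig_i/c_0\Big)\Big]\leq\Big[\prod_i\big(\cosh\lambda_i+(g_i/c_0)\sinh\lambda_i\big)\Big]\leq2,
\]
which gives (A3). Applying the entropy bound to the earlier choices that leave the fewest options gives the stated count.

Define
\[
T_XG'=G'+h\sum_iV_i\Delta_i^T .
\]
Let $\Gamma$ be the Gram matrix of the $\Delta_i$. We may ignore tuples with $E_X$ empty, so $\Gamma$ has spectral norm at most $2$. For small $h$, the map $T_X$ is a diffeomorphism that acts row by row. In row $a$ its Jacobian determinant is $\det({\rm Id}+h\,{\rm diag}(V'(u_i)_a)_i\,\Gamma)$. It multiplies the Gaussian density of that row by at least $\exp(-h\sum_i(u_iV_i)_a-h^2\sum_i(V_i)_a^2)$. By (A2), the map $T_X$ therefore expands $\gamma$ on $E_X$ by a factor of at least
\[
J=\exp(2mKh/3).
\]

Say that $(G',X)$ matches $(\tilde G,\tilde X)$ if the inner products between the $4K$ vectors $\Delta_i,y_i,g_i,w_i$ and their counterparts with tildes form a matrix entrywise within $K^{-2}$ of a symmetric positive semidefinite one. Here all vectors are regarded as elements of $\mR^n\oplus\mR^m$. Lemma \ref{lem:match} verifies the hypothesis of Lemma \ref{lem:volume}, with a constant $c$ that does not depend on $n$.

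The sets $E_X$ and maps $T_X$ depend on data that we extracted from $G$. These data are $R$, the modes, the vectors $\sqrt n\mu,b,\bar Y,\bar f$, and a few bounded numbers. Round the vectors and numbers to a grid of mesh $K^{-10}$. This changes the quantities in (A1) and (A2) by $O_\eta(K^{-10})$, and the one in (A3) by $O_\eta(K^{-2})$. It therefore preserves the count above, and we use the rounded data in the rest of this step and in Step 4. The rounded data take at most $K^{O_\eta(n)}$ values. Hence, for large $K$, a union bound shows that the following has probability tending to one.
\begin{itemize}
\item[(T)] The conclusion of Lemma \ref{lem:volume}, with $\tau=e^{-\sqrt K\,n}$, holds for all rounded data and all powers of two $\Lambda\leq2^{Kn}$.
\end{itemize}
We include (T) in the definition of a typical sequence, for all large $K$ and for the countably many $\eta$ used below. The numbers $t$ and $\kappa'$ are fixed in advance.

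Consequently, for each large $K$, there is eventually a tuple $X$ with $G\in E_X$ and the following property. There are at least
\begin{equation}\label{eq:count}
\exp\big(Kn(H+\alpha h/2)\big)
\end{equation}
tuples $\tilde X$ for which some $\tilde G\in E_{\tilde X}$ satisfies $T_{\tilde X}\tilde G=T_XG$, and $(G,X)$ matches $(\tilde G,\tilde X)$. Indeed, $\tilde X$ determines $\tilde G$, so counting pairs is the same as counting tuples.

\medskip\noindent\emph{Step 4: the charge of the new points.}
Fix such an $\tilde X$ and an index $j$. In this step we omit errors that vanish as $K\to\infty$. Put
\[
\rho_{ij}=\la\Delta_i,\tilde\Delta_j\ra,\qquad r=\|\tilde\Delta_j-\Delta_j\|,\qquad D=\|\tilde y_j-y_j\| .
\]
Apply the identity $T_{\tilde X}\tilde G=T_XG$ to $\tilde\Delta_j$. This gives
\begin{equation}\label{eq:field}
G\tilde\Delta_j=\tilde u_j+h\Big(\tilde V_j-\sum_i\rho_{ij}V_i\Big).
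\end{equation}
The bracket has norm $O_\eta(1)$, by (A1) and (A3). It vanishes on $R$, so $[1_R(G\tilde\Delta_j)^2]\leq e_0$. The charges have second derivatives $O_\eta(1)$, and $\bar Y$ is orthogonal to all the $y$'s and $g$'s. Taylor's formula gives
\begin{equation}\label{eq:taylor}
P(G\tilde\Delta_j)\leq\Psi+\frac{h\sqrt t}\eta\,(A_g-A_y-A_w)+O_\eta(h^2),
\end{equation}
where
\[
A_g=\Big\la\tilde y_j,\tilde g_j-\sum_i\rho_{ij}g_i\Big\ra,\qquad
A_y=M\Big\la\tilde y_j,\tilde y_j-\sum_i\rho_{ij}y_i\Big\ra,\qquad
A_w=\frac{2\beta\eta}{\sqrt t}\Big\la\tilde w_j,\tilde w_j-\sum_i\rho_{ij}w_i\Big\ra .
\]

By matching and (A1), the matrices $\rho$ and $\rho'=(\la y_i,\tilde y_j\ra)$ are positive semidefinite, with spectral norms at most $1$ and $\nu^2$. Hence
\[
\sum_i\rho_{ij}^2\leq\rho_{jj}=1-r^2/2,\qquad\sum_i\rho_{ij}'^2\leq\nu^2\rho'_{jj}=\nu^2(\nu^2-D^2/2).
\]
It follows that $\sum_i\rho_{ij}\rho'_{ij}\leq(\nu^2\rho_{jj}+\rho'_{jj})/2=\nu^2-(\nu^2r^2+D^2)/4$. The same argument applies to $w$. With \eqref{eq:force}, we get
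\begin{equation}\label{eq:restore}
A_y+A_w\geq MD^2/4+\eta^{1.02}r^2/2 .
\end{equation}

Next, matching gives $\la\tilde y_j,g_j\ra=\la y_j,\tilde g_j\ra$, and (A1) gives $\la\tilde y_j,\tilde g_j\ra=\la y_j,g_j\ra$. So $A_g=A_1+A_2$, where
\[
A_1=\tfrac12\la\tilde y_j-y_j,\tilde g_j-g_j\ra,\qquad A_2=\Big\la\tilde y_j,\sum_i\la\Delta_i,\Delta_j-\tilde\Delta_j\ra\,g_i\Big\ra .
\]
The coefficients of the $g_i$ in $A_2$ have Euclidean norm at most $r$. Also $\|\tilde y_j\|_{8/7}\leq\|\tilde y_j\|_1^{3/4}\|\tilde y_j\|^{1/4}\leq CN^{7/8}$. By (A3) and H\"older's inequality,
\begin{equation}\label{eq:A2}
A_2\leq CrN^{7/8}\leq\eta^{1.02}r^2/4+C\eta^{2.46}.
\end{equation}

For $A_1$ we distinguish two cases. If $r\geq r_0$, we use only $A_1\leq CN$. Then \eqref{eq:restore} and \eqref{eq:A2} give $A_g-A_y-A_w\leq-\eta^{1.92}/5$.

If $r<r_0$, then $d=\tilde\Delta_j-\Delta_j$ has at most $r_0^2n$ nonzero coordinates. Let $B=\{a:|(Gd)_a|>\eta^{1/4}\}$. By Lemma \ref{lem:matrix}(a), any $B'\subseteq B$ with $|B'|\leq\lceil r_0^2n\rceil$ satisfies $|B'|\eta^{1/2}\leq Cr_0^4\log(1/\eta)\,n$. The resulting bound on $|B'|$ is smaller than $r_0^2n$, so it applies to $B$ itself, and $[1_B]\leq\eta^{1.28}$. We have $|\tilde g_j-g_j|\leq C\min(1,|\tilde u_j-u_j|)$, and $\|\tilde u_j-u_j-Gd\|=O_\eta(h)$ by \eqref{eq:field}. Thus
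\[
A_1\leq C\eta^{1/4}N+CD\eta^{0.64}+O_\eta(h)\leq MD^2/4+C\eta^{2.24}+O_\eta(h).
\]
In this case $A_g-A_y-A_w\leq C\eta^{2.24}+O_\eta(h)$.

For $h$ small in terms of $\eta$, inequality \eqref{eq:taylor} now yields
\begin{equation}\label{eq:new}
P(u(\tilde x_j))\leq\Psi+h\eta^{1.2}\quad\mbox{always},\qquad P(u(\tilde x_j))\leq\Psi-h\eta\quad\mbox{if }r\geq r_0 .
\end{equation}

\medskip\noindent\emph{Step 5: a better cloud.}
Put $H'=H+\alpha h/2$. Put $\Psi'=\Psi+h\eta^{1.2}$ if $H\leq H_0/2$, and $\Psi'=\Psi-h\eta$ otherwise. For $\tau>0$ and a finite set $\mathcal Z$ of limit vectors, let $A(\mathcal Z,\tau)$ be the set of vertices with
\[
P(u(x))\leq\Psi'+\tau,\qquad[1_Ru(x)^2]\leq e_0+\tau,\qquad|\la\Delta(x),z\ra|\leq\tau\ \ (z\in\mathcal Z).
\]
We claim that $H(A(\mathcal Z,\tau))\geq H'$. The $\tilde\Delta_j$ are almost orthonormal. So at most $K_0=K_0(\mathcal Z,\tau)$ members of any $\tilde X$ fail the last condition. By \eqref{eq:new}, for large $K$ each other member $\tilde x_j$ lies in $A(\mathcal Z,\tau)$, unless $H>H_0/2$ and $\|\tilde\Delta_j-\Delta_j\|<r_0$.

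Let $\Lambda_0=1$ if $H\leq H_0/2$. Otherwise let $\Lambda_0=e^{nH_0/2}$, which exceeds the number $e^{Cnr_0^2\log(1/\eta)}$ of vertices in such a ball. The number of tuples $\tilde X$ is at most
\[
2^K\,2^{K_0n}\,\big(|A(\mathcal Z,\tau)|+\Lambda_0\big)^K .
\]
Compare this with \eqref{eq:count} and let $K\to\infty$. Since $n^{-1}\log\Lambda_0<H'$ in both cases, the claim follows.

The sets $A(\mathcal Z,\tau)$ form a filter base. The sets of entropy less than $H'$ are closed under subsets and finite unions. So some ultrafilter contains all of the former and none of the latter. It is a cloud with entropy at least $H'$ and charge at most $\Psi'$, and it obeys the constraint on $R$.

Passing to this cloud increases $\mathcal F$ by at least $h(\alpha\eta^{-0.85}/2-\eta^{-0.79})$ in the first case, and by at least $h\eta/N$ in the second. Both quantities exceed $h$. Since $h$ depends only on $\eta$, taking $\varepsilon<h$ gives a contradiction. This proves \eqref{eq:claim}.

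\medskip\noindent\emph{Step 6: halving the scale.}
It remains to bound $\bar Y$. Let $B=\{a\in W:|\bar Y_a|>1/100\}$ and $\Psi_B=\cU[1_B\phi_\eta(Gx)]$. By \eqref{eq:phi}, $\Psi_B\geq[1_B]/100$. Turning the rows of $B$ into springs of grade $0$ cannot lower $\Psi$ by more than $\varepsilon N$. Therefore
\[
\Psi_B\leq\varepsilon N+C\eta^3+\theta(I+1)[1_B]\leq C\eta^3+\Psi_B/2 .
\]
Hence $\|\bar Y\|^2\leq\|\bar Y\|_1/100+2\Psi_B\leq N/25$. By \eqref{eq:phi} and \eqref{eq:claim},
\[
\cU[1_W\phi_{\eta/2}(Gx)]\leq2(\nu^2+\|\bar Y\|^2)+4e^{-2\kappa'/\eta}\leq N/4\leq(\eta/2)^{1.99}.
\]
Take $R'=W^c$ and $\cU'=\cU$. The rows of $S$ contribute at most $E/\eta^3\leq\eta^{80}$ to $\cU[1_{R'}u^2]$. Those of grade $I$ contribute at most $3N\eta^{80}$.
\end{proof}

\subsection{Rebuilding the tree}

Fix $L$ disjoint blocks $\cJ$ of $\lfloor n/L\rfloor$ columns each. Write $G^{\cJ}$ for $G$ with the block $\cJ$ deleted. Solutions for $G^\cJ$ are unit vectors in its own cube.

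\begin{proposition}\label{prop:gain}
Let $\eta$ be small, and put
\[
\delta=\eta^{1.995},\qquad p=\eta^5,\qquad L=\lceil\eta^{-70}\rceil,\qquad\lambda=(1-p)^2(1-\eta^{32})^2 .
\]
Let $\q$ have between $1$ and $s$ levels, with $q_1\leq1-t_0$. If a typical $G$ contains $(1-\delta,\q)$ at margin $\kappa$, then some $G^\cJ$ contains $\lambda\q$ at margin $\kappa(1-p/4)$.
\end{proposition}

\begin{proof}
\emph{Step 1: spending the additional level.}
Apply Lemma \ref{lem:layer} with $\ell=\eta^{0.999}$, and keep one leaf from each lowest cluster. We obtain a tree with pattern $\q$. For each leaf, at most a fraction $C\delta\log(1/\delta)$ of the entries of $|Gx_\sv|$ exceed $\kappa-\ell$.

Round the points $(1-p)x_\sv$ with orthogonal errors, as in Section \ref{sec:limit}. The error in each row is at most $\omega(2p)\leq\eta$. The new tree has pattern $(1-p)^2\q$. Its internal vectors are the old ones multiplied by $1-p$, so they satisfy $\|G\mu_\sv\|_\infty\leq\kappa':=(1-p)\kappa$. Each new leaf satisfies
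\[
[\phi_\eta(Gx_\sv)]\leq C\delta\log(1/\delta)+2e^{-\ell/(2\eta)}\leq\eta^{1.99}.
\]

\medskip\noindent\emph{Step 2: new leaves.}
Fix a node of height one, with vector $\mu$, and put $t=1-(1-p)^2q_1\geq t_0$. Any free ultrafilter on its children defines a cloud. Start with $R=\emptyset$ and $e_0=0$, and apply Proposition \ref{prop:half} at the scales $\eta,\eta/2,\eta/4,\dots$, until the scale falls below $\eta^{40}$. Throughout, $[1_R]\leq2\eta$ and $e_0\leq4\eta^{80}$.

Let $\chi(x)$ be $Gx$ minus its entrywise projection onto $[-\kappa',\kappa']$. Off $R$ we have $\chi^2\leq2\eta'^2\phi_{\eta'}(Gx)$ at every scale $\eta'$. On $R$ we have $\chi^2\leq tu^2$. So the final cloud has $\cU\|\chi\|^2\leq6\eta^{80}$.

Let $\bar\chi$ be the weak limit of $\chi$, and put $B=\{a:|\bar\chi_a|>p\kappa/2\}$. Then $[1_B]\leq C\eta^{70}$. Define
\[
\xi(x)=1_B\,(Gx-b)+1_{B^c}\,(\chi(x)-\bar\chi).
\]
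Along the cloud, $\xi\to0$ weakly. Moreover, using $|Gx-b|\leq2\kappa+|\chi|$ on $B$,
\begin{equation}\label{eq:xi}
\|Gx-\xi(x)\|_\infty\leq\kappa(1-p/2),\qquad\cU\|\xi\|\leq C\eta^{35}.
\end{equation}
By (L1), we can replace the children of this node by a sequence of vertices $x_\sv$ such that $\|d_\sv\|^2=t$ and $\|\xi_\sv\|\leq C\eta^{35}$, where $\xi_\sv=\xi(x_\sv)$, and such that $d_\sv$ and $\xi_\sv$ tend weakly to zero. Do this at every node of height one. Put $\xi_\sv=0$ at the internal nodes.

\medskip\noindent\emph{Step 3: deleting columns.}
For each leaf, averaging over the blocks gives a block $\cJ$ such that
\[
\|1_\cJ d_\sv\|^2\leq(s+1)\|d_\sv\|^2/L
\]
at all nodes $\sv$ on the path from the root to that leaf. Apply the pigeonhole principle from the leaves upward. We obtain an infinitely branching subtree on which the block $\cJ$ is the same for all leaves.

The vector $\xi'_\sv=G(1_\cJ d_\sv)-\xi_\sv$ has norm at most $C\eta^{35}\|d_\sv\|$. By Lemma \ref{lem:matrix}(b) for $G^\cJ$, there is $c_\sv$, supported off $\cJ$, with
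\begin{equation}\label{eq:corr}
\sqrt n\|c_\sv\|_\infty+\|Gc_\sv-\xi'_\sv\|_\infty\leq C\eta^{35}\|d_\sv\| .
\end{equation}
Pass to a subsequence in each family of siblings along which $c_\sv$ converges weakly, and subtract the limit. Since $\xi'_\sv\to0$ weakly, (L2) shows that \eqref{eq:corr} persists with $C$ doubled.

Let $d'_\sv$ be $1_{\cJ^c}d_\sv+c_\sv$, rescaled to have norm $\|d_\sv\|$. The scaling factor is $1+O(\eta^{35})$. The vectors $d'_\sv$ tend weakly to zero in each family of siblings. So we can choose nodes one at a time, from the root down, to get a $K$-ary subtree on which they are as close to pairwise orthogonal as we like.

For a leaf $\sv$ of this subtree, let $w_\sv$ be the sum of the vectors $d'$ along its path. The $w_\sv$ are supported off $\cJ$. Up to an arbitrarily small error, they are unit vectors with pattern $(1-p)^2\q$. At every node, $\sqrt n\|d_\sv\|_\infty\leq2$ and $\|Gd_\sv-\xi_\sv\|_\infty\leq2\kappa$. Hence \eqref{eq:xi} and \eqref{eq:corr} give
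\[
\sqrt n\|w_\sv\|_\infty\leq1+C\eta^{35},\qquad\|Gw_\sv\|_\infty\leq\kappa(1-p/2)+C\eta^{35}.
\]
The points $(1-\eta^{32})w_\sv$ therefore lie in the solid cube of $G^\cJ$. Round them with orthogonal errors. This costs $\omega(3\eta^{32})\leq C\eta^8$ in the margin, which is much less than $p\kappa/4$, and it produces the pattern $\lambda\q$.
\end{proof}

\subsection{The $s$-th level of ultrametricity}

Proposition \ref{prop:gain} requires $q_1$ to be bounded away from one. A pattern with $s$ levels must leave one of $s+1$ ranges of scales unused, and this removes the restriction.

\begin{theorem}\label{thm:main}
For every $\kappa>0$ and $s\geq1$ there is $\epsilon=\epsilon(s,\kappa)>0$ with the following property. At density $\alpha=\alpha_{ult_{s+1}}(\kappa)+\epsilon$, for every $s$-level pattern $\q$, every $K$ and every $\zeta>0$,
\[
\limsup_{n\to\infty}\ \mP\big(G\mbox{ has a $(K,\zeta)$-copy of }\q\mbox{ at margin }\kappa-\epsilon\big)=1 .
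\]
In particular,
\[
\alpha_{ult_s}(\kappa)\ \geq\ \alpha_{ult_{s+1}}(\kappa)+\epsilon(s,\kappa).
\]
\end{theorem}

\begin{proof}
Put $\alpha^*=\alpha_{ult_{s+1}}(\kappa)>0$, and work with densities in $[\alpha^*/2,2\alpha^*]$. Set $t_1=1/10$. Given $t_i$, choose $\eta_i$ so small that Proposition \ref{prop:gain} applies with $t_0=t_i$. Write $\delta_i,p_i,L_i,\lambda_i$ for its parameters, and require also $\delta_i<t_i$ and $\lambda_i\geq1-t_i$. Then choose $t_{i+1}\leq t_i/3$ with
\[
sC_1(3t_{i+1})^{1/4}\leq\kappa p_i/8 .
\]
Do this for $i=1,\dots,s+1$. Put $L^*=\max_iL_i$ and $\kappa_1=\kappa(1-\min_ip_i/10)$. Choose $\alpha\in(\alpha^*/2,\alpha^*)$ such that $\alpha':=\alpha(1+1/L^*)>\alpha^*$. None of these choices depends on $\q$.

We first show that no $s$-level pattern $\q$ is forbidden at $(\alpha',\kappa_1)$. For some $i\leq s+1$, the interval $(3t_{i+1},3t_i]$ contains none of the numbers $1-q_l$. Let $j\geq0$ be the number of levels with $1-q_l\leq3t_{i+1}$. Let $\q'=(q_{j+1},\dots,q_s)$, or $\q'=(1/2)$ if $j=s$. Define
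\[
\q''=\q'/(\lambda_iq_j).
\]
Its first entry is at most $(1-3t_i)/(1-t_i)^2\leq1-t_i$. The pattern $(1-\delta_i,\q'')$ has at most $s+1$ levels, so it is not forbidden at $(\alpha,\kappa)$.

Suppose that $\q$ is forbidden at $(\alpha',\kappa_1)$, as witnessed by $(K,\zeta)$. At density $\alpha$, each of the $L_i$ matrices $G^\cJ$ has at least $\alpha'$ rows per column when $n$ is large. So, with probability tending to one, none of them has a $(K,\zeta)$-copy of $\q$ at margin $\kappa_1$. Take a typical sequence that has this property and contains $(1-\delta_i,\q'')$ at margin $\kappa$.

By Proposition \ref{prop:gain}, some $G^\cJ$ contains $\q'/q_j$ at margin $\kappa(1-p_i/4)$. Apply the splitting rule \eqref{eq:split} with $\lambda=q_l/q_{l-1}$, for $l=j,j-1,\dots,1$ in turn. Each time $1-\lambda\leq3t_{i+1}$. We find that $G^\cJ$ contains $(q_1,\dots,q_j,\q')$, and hence $\q$, at margin $\kappa(1-p_i/8)<\kappa_1$. This is a contradiction.

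It remains to raise the probability to one. Work at density $\alpha'$. Consider all families $(x_\sv)$ of vertices whose overlaps are within $\zeta/2$ of the pattern. Let $F(G)$ be the minimum, over these families, of the largest Euclidean distance from $Gx_\sv$ to $[-\kappa_1,\kappa_1]^m$. The function $F$ is $1$-Lipschitz, and we have shown that $\mP(F=0)$ is bounded below along a subsequence. By Gaussian concentration, $F\leq n^{1/4}$ with probability tending to one along this subsequence.

On that event, correct each $x_\sv$ by Lemma \ref{lem:matrix}(b), shrink it slightly into $\bar\mB$, and round it by Lemma \ref{lem:round}. The changes in the overlaps and in the margin can be made arbitrarily small. Taking $\epsilon=\min(\alpha'-\alpha^*,(\kappa-\kappa_1)/2)$ completes the proof.
\end{proof}

\subsection{Consequences for the $ult$-OGP -- parametric RDT connection}

Let $\alpha_{ult_\infty}=\lim_s\alpha_{ult_s}$, and let $\bar\alpha_{ult_s}(\kappa;\k)$ be the union bound of \cite{Sto26a} with cluster sizes $\k$.

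\begin{corollary}\label{cor}
For every $\kappa>0$ and $s\geq1$,
\[
\alpha_{ult_\infty}(\kappa)<\alpha_{ult_{s+1}}(\kappa)<\alpha_{ult_{s+1}}(\kappa)+\epsilon(s,\kappa)\leq\alpha_{ult_s}(\kappa)\leq\inf_{\k}\bar\alpha_{ult_s}(\kappa;\k).
\]
The conclusion of Theorem \ref{thm:main} also holds for every finite ultrametric overlap matrix, regular or not, whose off-diagonal entries take at most $s$ values, all in $(0,1)$.
\end{corollary}

\begin{proof}
The first three inequalities follow from Theorem \ref{thm:main} at levels $s$ and $s+1$. The last is the union bound. It allows a small overlap tolerance, because its combinatorial factor is upper semicontinuous and its probabilistic factor is continuous in the overlap matrix. Finally, any matrix as in the second statement is a principal submatrix of the matrix of an $s$-level pattern on a $K$-ary tree.
\end{proof}

Suppose that the algorithmic threshold equals $\alpha_{ult_\infty}(\kappa)$, as conjectured in \cite{Sto26a}. Then, for each $s$, there is an interval of densities above it in which no $s$-level OGP is present. In particular, that conjecture is incompatible, at every margin, with identifying the algorithmic threshold with the single-instance equidistant threshold $\alpha_{ult_1}(\kappa)$. Similarly, if the conjectured inequality $\alpha_{ult_s}\leq\alpha_c^{(s+2)}$ of \cite{Sto26a} holds, then every parametric RDT estimate of level $r\geq3$ lies strictly above $\alpha_{ult_\infty}$.

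\section{Conclusion}

We proved that the ultrametric OGP thresholds of the Gaussian SBP decrease strictly with the number of levels, at every margin. Better estimates at level $s$ may improve the bounds of \cite{Sto26a}, but they cannot reach even the true threshold of level $s+1$. Thus depth never saturates, in contrast with the saturation in the number of replicas predicted in \cite{MP}.

Our gap $\epsilon(s,\kappa)$ is tiny, since each scale $t_{i+1}$ in the proof is exponentially small in $1/t_i$. The RDT values at $\kappa=1$ quoted in \cite{Sto26a} have successive differences $0.0358$, $0.0125$, $0.0052$ and $0.0020$, which suggests far larger true gaps. We leave open whether the gaps are bounded below by an inverse polynomial in $s$.

\end{document}
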